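# How Rough Can a Ranking Loss Be? Sharp Variance Bounds for Coordinate Conditional Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how noisy the gradient estimate of StochasticRank can be over the class of ranking losses for which it was designed. For lists of $n$ documents with $K$ relevance grades, the worst-case second moment of Coordinate Conditional Sampling is $\Theta(\min\{K\sqrt n,\,n\})$. Thus, relevance monotonicity alone saves a factor of order $\sqrt n/K$ over REINFORCE, and this guarantee is lost when the number of grades reaches $\sqrt n$. The total Gaussian mass of the jumps of a ranking loss obeys the same law. We also show that the largest total influence of adjacent swaps on a bounded monotone function of a random permutation is $\Theta(\sqrt{\log n})$. This is the counterpart, for the weak Bruhat order, of the classic $\Theta(\sqrt n)$ bound for the Boolean cube. Both results are tight up to absolute constants.

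## 1 Introduction

Ranking metrics such as NDCG, ERR, and MRR depend on the scores of a model only through the sorted list, so they change by jumps. StochasticRank (Ustimenko & Prokhorenkova, 2020) optimizes such a metric by adding Gaussian noise to the scores. It estimates the gradient by *Coordinate Conditional Sampling* (CCS): each document is moved through the noisy list, and the jumps along the way are summed with Gaussian weights.

The method is formulated for an axiomatic class $\mathcal R_1$ of ranking losses, whose main axiom is *relevance monotonicity*. Ustimenko and Prokhorenkova use this axiom to remove the smoothing bias. They also prove that CCS is bounded and observe that it outperforms REINFORCE, but they do not study how its variance depends on the list.

Our goal is to find out whether *relevance monotonicity by itself makes the estimate accurate*. This is a question about how many jumps a monotone function of a ranking can have. We first prove that the total mass of jumps is $O(\min\{K\sqrt n,n\})$ for every vector of scores, although there are $\binom n2$ hyperplanes on which the loss may jump (Section 4). Next, we construct losses for which the second moment of CCS attains this bound (Section 5). The main tool is a statistic of three-letter words that reacts to every swap almost as a discrete Lévy area does, yet fluctuates much less. Finally, we combine these arguments over all depths of the list and find the maximal total influence of adjacent swaps (Section 6).

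To sum up, we obtain the exact worst-case order of three measures of roughness of a ranking loss. We are not aware of earlier sharp bounds for any of them.

The next section discusses related research, and Section 3 gives the definitions. Sections 4–6 present the results, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Related Work

**Gradient estimates.** CCS is a conditional expectation of the REINFORCE estimate (Williams, 1992), so it is a local expectation gradient in the sense of Titsias & Lázaro-Gredilla (2015). Conditioning cannot increase the variance (Mohamed et al., 2020), but this does not say how much is gained. Lyzhin et al. (2023) relate CCS to YetiLoss, whose pairwise weights are the expected changes of a metric under adjacent swaps. The role of the list length in generalization is studied by Tewari & Chaudhuri (2015).

**Influences and surface area.** A monotone Boolean function on the cube has total influence $O(\sqrt n)$, since this influence is a correlation with a linear function (O'Donnell, 2014). Keller et al. (2012) develop the corresponding Gaussian notion. Our $K\sqrt n$ upper bound adapts this standard argument. For distinct labels, however, that argument gives only $O(n^{3/2})$ for the mass of jumps and $O(\sqrt n)$ for the influence of swaps. We improve these to the optimal $O(n)$ and $O(\sqrt{\log n})$. The last step of our variance lower bound borrows the random DNF idea of Talagrand (1996). Nazarov (2003) uses a similar idea for convex sets of large Gaussian surface area.

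**Permutations and words.** For distinct labels, relevance monotonicity is monotonicity in the weak Bruhat order. Known results on this order concern antichains (Gaetz & Gao, 2020), correlation of up-sets (Johnson et al., 2020), and comparability of random pairs (Boretsky et al., 2026). We study its largest directed cuts. The cyclic statistic in Section 5.1 is known from intransitive dice, and Even-Zohar et al. (2020) relate it to the Lévy area. The dyadic decomposition of that area goes back to Lévy (1940). Our addition is to clip the decomposition, which controls every swap in every word.

## 3 Problem Formalization

### 3.1 Ranking Loss Functions

Fix a query with $n$ documents and relevance labels $r\in\mathbb R^n$. The distinct values of $r$ are called *grades*. A *swap* exchanges two documents in adjacent positions. It is *improving* if it moves the strictly more relevant document up.

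**Definition 1.** A real function $f$ of the ranking is *monotone* if an improving swap never decreases it and a swap of equally relevant documents never changes it. The class $\mathcal M(n,K)$ consists of all monotone functions with values in $[0,1]$, for all $r$ with at most $K$ grades.

Up to sign and an affine normalization, this is the class $\mathcal R_1$ for one query. Indeed, the relevance monotonicity axiom, applied at a score vector with a single tie, gives exactly these two conditions. Conversely, if $f$ is monotone and ties are resolved by the worst permutation, then $-f$ satisfies the axioms of $\mathcal R_1$. We write $f(y)$ for the value of $f$ on the ranking by decreasing scores $y$.

### 3.2 Gradient Estimate

Let $y=z+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$, and let $\varphi$ be the standard normal density. Our upper bounds are uniform in $z$, so they also cover the relevance shift used in consistent smoothing. A noise scale $\sigma$ only rescales $z$ and divides the estimate by $\sigma$.

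Let $\Delta_{js}$ be the jump of $t\mapsto f(t,y_{\setminus j})$ as the $j$-th score $t$ increases through $y_s$. The CCS estimate of $\nabla_z\mathbb Ef(y)$ is
$$\hat g_j=\sum_{s\ne j}\Delta_{js}\,\varphi(y_s-z_j).$$
We study its second moment and the *mass of jumps*:
$$V(f,z)=\mathbb E\|\hat g\|^2,\qquad J(f,z)=\sum_j\sum_{s\ne j}\mathbb E\big[|\Delta_{js}|\,\varphi(y_s-z_j)\big].$$
For Boolean $f$, the quantity $J/\sqrt2$ is the Gaussian surface area of $\{f=1\}$.

**Statement 1.** *For $f\in\mathcal M(n,K)$, we have $V\le\min\{J,n\}$ and $\|\mathbb E\hat g\|^2\le1/4$. If $f$ depends only on the top $k$ positions, then $V\le k$.*

*Proof.* Integration by parts gives $\hat g_j=\mathbb E[f(y)\varepsilon_j\mid y_{\setminus j}]$. Hence $|\hat g_j|\le1$, so $V\le n$ and $V\le\mathbb E\|\hat g\|_1\le J$. Bessel's inequality gives $\|\mathbb E\hat g\|^2\le\operatorname{Var}f\le1/4$.

For the last claim, subtract $f(-\infty,y_{\setminus j})$ from $f(y)$ in the formula for $\hat g_j$. The difference vanishes unless $j$ is in the top $k$. By Cauchy–Schwarz, $\hat g_j^2\le\mathbb P(j\text{ is in the top }k\mid y_{\setminus j})$. It remains to take expectations and sum over $j$. ∎

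In particular, $V$ differs from the total variance of CCS by at most $1/4$.

### 3.3 Main Result

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *For all $2\le K\le n$,*
$$c\min\{K\sqrt n,\,n\}\le\sup V(f,z)\le\sup J(f,z)\le\min\{\tfrac12K\sqrt n,\,21n\},$$
*where the suprema are over $f\in\mathcal M(n,K)$ and $z\in\mathbb R^n$. The lower bound holds already for Boolean $f$ and $z=0$.*

For comparison, the REINFORCE estimate $(f(y)-b)\varepsilon$ with a constant baseline $b\in[0,1]$ has second moment at least $\frac n2\big(\operatorname{Var}f-\mathbb P(\|\varepsilon\|^2<n/2)\big)$. This is of order $n$ whenever $\operatorname{Var}f$ is bounded away from zero.

## 4 Upper Bound by Score Flows

The upper bound comes from one certificate that works for all monotone functions. The following lemma is proven in Appendix A.

**Lemma 1.** *For every $r$ with at most $K$ grades and every $z$, there is a random variable $\Psi=\Psi(y)$ such that*
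$$\mathbb E\Psi=0,\qquad\|\Psi\|_2\le\min\{\tfrac12K\sqrt n,\,21n\},$$
*and $J(f,z)\le2\,\mathbb E[f\Psi]$ for every monotone $f$.*

For $f$ with values in $[0,1]$, we get $J\le\mathbb E[(2f-1)\Psi]\le\|\Psi\|_2$. With Statement 1, this proves the two upper inequalities of Theorem 1.

Informally, we move the scores so that at every tie the more relevant document overtakes the other one. Then $\Psi$ is the Gaussian divergence of the velocity. Constant velocities require $K$ different speeds. However, two documents need different speeds only while their scores are close, and this allows us to use speeds of order $\sqrt n$ for any $K$.

## 5 Lower Bound

### 5.1 Clipped Lévy Area

Let $\omega=e^{2\pi i/3}$. A *word* is a finite sequence $\zeta_1,\zeta_2,\dots$ of letters from $\{1,\omega,\omega^2\}$, extended by zeros to all integer indices. Any three grades define a word: we read their documents from the top of the list and write $1,\omega,\omega^2$ for the lowest, middle, and highest grade.

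Put $\alpha\wedge\alpha'=\operatorname{Im}(\alpha\overline{\alpha'})/\sqrt3$, and define the *area*
$$A=\sum_{s<s'}\zeta_s\wedge\zeta_{s'}.$$
An improving swap changes $A$ by $+1$ if it involves the middle grade and one of the other two. It changes $A$ by $-1$ if it involves the two extreme grades. So adding $A$ to a function trades jumps between distant grades for twice as many jumps between closer grades.

For $m$ documents per grade, $A$ fluctuates on the scale $m$, which is too much for our purposes. We replace it by a statistic that fluctuates on the scale $\sqrt m$. Let $S_L(t)=\zeta_{t+1}+\dots+\zeta_{t+L}$, and let $\widetilde S_L(t)$ be its projection onto the disc of radius $L^{3/4}$ centered at zero. Put
$$A_L(t)=\sum_{t<s<s'\le t+L}\zeta_s\wedge\zeta_{s'},\qquad B_L(t)=S_L(t)\wedge S_L(t+L)-\widetilde S_L(t)\wedge\widetilde S_L(t+L).$$
For an integer $\ell\ge1$ and a weight $\vartheta:\mathbb Z\to\mathbb R$, define
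$$\rho_t=\frac{A_\ell(t)}{\ell}+\sum_{L=\ell,2\ell,4\ell,\dots}\frac{B_L(t)}{2L},\qquad R^\vartheta_\ell=\sum_{t\in\mathbb Z}\vartheta(t)\rho_t .$$
Only finitely many terms are non-zero. We write $R_\ell$ when $\vartheta\equiv1$, and set $\|\vartheta\|=\sup|\vartheta|+\sum_t|\vartheta(t+1)-\vartheta(t)|$.

A random word of fixed length is *tame* if $\mathbb P(|S_L(t)|>x+2)\le4e^{-x^2/(4L)}$ for all $t$, $L$, and $x>0$. The following lemma is proven in Appendix B.1.

**Lemma 2.** *The statistics above have the following properties.*

*(a) For every word and every swap, the increments of $R_\ell$ and $A$ differ by at most $13\ell^{-1/4}$.*

*(b) Suppose that the letters in positions $u$ and $u+1$ are swapped, and that all interval sums before and after the swap have modulus at most $\Lambda^{3/4}$, where $\Lambda\ge\ell$. Then $\rho_t$ changes only for $|t-u|\le2\Lambda$, and the absolute changes sum to at most $C\log(2\Lambda)$.*

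*(c) If $\zeta'$ is obtained from a tame word $\zeta$ by inserting a letter at a fixed place, then $\|R^\vartheta_\ell(\zeta')-R^\vartheta_\ell(\zeta)\|_2\le C\|\vartheta\|\ell^2$.*

### 5.2 Cascade over Grades

Let $H=2^h\le m$. Suppose that the grades are $1,\dots,2H$, that each has $m$ or $m+1$ documents, and that $z=0$. Call an integer $a$ *central* if $H/2\le a\le3H/2$. There are at least $H$ central integers.

We start with unit jumps between grades at distance $H$ and halve the distance $h$ times. The errors from Lemma 2(a) can be made summable, so the whole cascade loses only a constant factor. This gives the following lemma (see Appendix B.2).

**Lemma 3.** *There is a monotone function $T$ such that:*

*(i) for central $a$, an improving swap of the grades $a$ and $a+1$ increases $T$ by at least $H/4$;*

*(ii) $\operatorname{Var}T\le CHm^3$;*

*(iii) moving one document to any other position changes $T$ by at most $CHm$.*

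### 5.3 From Jumps to Variance

A large mass of jumps does not force a large variance, since the jumps in $\hat g_j$ may cancel. We prevent this with a random DNF whose terms are switched on by a monotone part of $T$. The details are in Appendix B.3.

**Lemma 4.** *In the setting of Section 5.2, some monotone Boolean $f$ has $V(f,0)\ge cH\sqrt{Hm}$.*

To finish the proof of Theorem 1, let $H$ be the largest power of two with $2H\le\min\{K,\sqrt{2n}\}$, and let $m=\lfloor n/(2H)\rfloor$. Then $m\ge H$, $Hm\ge n/4$, and $H\ge\frac14\min\{K,\sqrt{2n}\}$. We divide the documents evenly among $2H$ grades and apply Lemma 4.

## 6 Influence of Adjacent Swaps

Let $\pi$ be a uniformly random ranking, and let $\pi^{(p)}$ be obtained by swapping positions $p$ and $p+1$. Define
$$I_p(f)=\mathbb E|f(\pi)-f(\pi^{(p)})|,\qquad I(f)=\sum_{p=1}^{n-1}I_p(f).$$
For Boolean $f$, this is the expected number of swaps that change its value. It is also the sum of all YetiLoss weights when the scores are equal.

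The mass $J$ weights swaps in the middle of the list by a factor of order $n$. So Theorem 1 implies that the middle half of the list has total influence $O(1)$. It turns out that each dyadic range of depths contributes in the same way, and that these contributions add in squares. The following theorem is proven in Appendix C.

**Theorem 2.** *For all $n\ge2$,*
$$c\sqrt{\log n}\le\sup_{f\in\mathcal M(n,n)}I(f)\le C\sqrt{\log n}.$$
*The lower bound holds already for Boolean $f$.*

The theorem has a purely combinatorial form. For distinct labels, the improving swaps are the edges of the permutohedron. A *sorting network* is a sequence of improving swaps from the worst ranking to the best one.

**Corollary 1.** *The least number of sorting networks that cover all edges of the permutohedron is $\Theta(n!\sqrt{\log n})$.*

*Proof.* Say that one edge precedes another if some sorting network uses them in this order. By the theorem of Dilworth (1950), the covering number equals the largest size of an antichain of edges. The edges entering an up-set form an antichain. Conversely, all edges of an antichain enter the up-set generated by their upper endpoints. Finally, the up-set $\{f=1\}$ is entered by exactly $n!\,I(f)/2$ edges. ∎

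## 7 Conclusion

In this paper, we found how much relevance monotonicity limits the roughness of a ranking loss. With a bounded number of grades, it guarantees that CCS has variance $O(\sqrt n)$. With $\sqrt n$ grades, the worst-case variance is already linear, as for REINFORCE. The extremal losses are artificial, and we did not optimize the constants. They show that a better guarantee needs assumptions beyond the axioms of $\mathcal R_1$, such as the cutoff in Statement 1.

# Appendix

Table 1. Notation.

| Variable | Description |
|---|---|
| $V$, $J$, $I$ | Second moment of CCS, mass of jumps, total influence |
| $A$, $R_\ell^\vartheta$ | Area of a word and its clipped replacement |
| $2H=2^{h+1}$ | Number of grades in the constructions |
| $\lVert\cdot\rVert_2$ | $L^2$ norm of a random variable |

Besides Bernstein's inequality (Boucheron et al., 2013), we use three standard facts.

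- **Gaussian divergence** (Nualart, 2006, Proposition 1.3.1). For a vector field $v$ in the Gaussian Sobolev space $W^{1,2}$, the variable $\delta(v)=\sum_j(\varepsilon_jv_j-\partial_jv_j)$ has mean zero, and $\mathbb E\,\delta(v)^2\le\sum_j\mathbb E(v_j^2+\|\nabla v_j\|^2)$.
- **Efron–Stein inequality** (Boucheron et al., 2013). If $F$ is a function of independent variables and $F_i$ is obtained by resampling the $i$-th one, then $\operatorname{Var}F\le\frac12\sum_i\|F-F_i\|_2^2$.
- **Hoeffding's inequality** (Hoeffding, 1963). A sum of at most $L$ draws from a population in $[-1,1]$, with or without replacement, deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L)}$.

Applying the last fact to the real and imaginary parts, we see that a word of i.i.d. uniform letters is tame. So is a uniformly random ordering of a multiset of letters whose sum has modulus at most $2$.

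## A Proof of Lemma 1

Number the documents so that $r_1\le\dots\le r_n$. For $i>s$, let $\mu_{is}$ be the measure on the wall $\{y_i=y_s\}$ with density $\prod_j\varphi(y_j-z_j)$ with respect to $dy_{\setminus i}$. On this wall, $\Delta_{is}=-\Delta_{si}\ge0$, and $\Delta_{is}=0$ if $r_i=r_s$. Thus,
$$J=2\sum_{i>s}\int\Delta_{is}\,d\mu_{is}.$$

Let $v\in W^{1,2}$ be bounded and Lipschitz on almost every line parallel to a coordinate axis. Integrating by parts in each coordinate, we get
$$\mathbb E[f\,\delta(v)]=\sum_{i>s}\int\Delta_{is}\,(v_i-v_s)\,d\mu_{is}.$$
So $\Psi=\delta(v)$ satisfies $J\le2\mathbb E[f\Psi]$, provided that $v_i-v_s\ge1$ almost everywhere on each wall with $r_i>r_s$. We give two such fields and use the better one.

**Constant field.** Number the grades by consecutive integers starting from $1$, and let $v_i$ be the number of the grade of $i$ minus $(K+1)/2$. Then $\|\Psi\|_2\le K\sqrt n/2$.

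**Adaptive field.** Let $m=\lceil\sqrt n\rceil$. Split $1,\dots,n$ into at most $m$ consecutive blocks of size at most $m$, numbered from $0$. For $i$ in block $b$, let $d_i$ be the third smallest of the distances $|y_i-y_j|$ to the other documents of this block. If there are fewer than three others, put $d_i=\infty$. Define
$$u_i=\sum_{j<i,\ j\text{ in block }b}\Big(1-\frac{|y_i-y_j|}{d_i}\Big)_+,\qquad v_i=3b+u_i .$$
At most two terms are non-zero, so $0\le u_i\le2$ and $|v_i|\le3m$.

If $i>s$ are in different blocks, then $v_i-v_s\ge1$. If they are in the same block and $y_i=y_s$, then $d_i=d_s$, so the terms with $j<s$ cancel in $u_i-u_s$. The term $j=s$ equals $1$, and the remaining terms are non-negative. Again, $v_i-v_s\ge1$.

The functions $|y_i-y_j|$ and $d_i$ (when finite) are $\sqrt2$-Lipschitz, so $\|\nabla v_i\|\le4\sqrt2/d_i$ almost everywhere. Since $\varphi\le1/2$, a union bound gives $\mathbb P(d_i<t)\le(mt)^3$. Therefore,
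$$\mathbb E\,d_i^{-2}\le\int_0^\infty2t^{-3}\min\{1,(mt)^3\}\,dt=3m^2 .$$
On an axis-parallel line whose fixed coordinates are distinct, every $d_i$ is bounded away from zero, so $v$ is Lipschitz on this line. Hence $v\in W^{1,2}$, and
$$\|\Psi\|_2^2\le n(9m^2+96m^2)\le420n^2<(21n)^2.\qquad∎$$

## B Lower Bound

### B.1 Proof of Lemma 2

**(a)** Put $E_L=\frac1L\sum_tA_L(t)$. A pair $s<s'$ enters $E_L$ with weight $(1-(s'-s)/L)_+$, so $E_L\to A$ as $L\to\infty$. The identity
$$A_{2L}(t)=A_L(t)+A_L(t+L)+S_L(t)\wedge S_L(t+L)$$
gives $E_{2L}-E_L=\frac1{2L}\sum_tS_L(t)\wedge S_L(t+L)$. Telescoping, we obtain
$$A-R_\ell=\sum_{L=\ell,2\ell,\dots}\frac1{2L}\sum_t\widetilde S_L(t)\wedge\widetilde S_L(t+L).$$

A swap of positions $u$ and $u+1$ changes $S_L(t)$ only for $t\in\{u,u-L\}$, and by at most $\sqrt3$. The same holds for $\widetilde S_L(t)$, since a projection onto a disc is $1$-Lipschitz. Each of these two values occurs in two products, where the other factor has modulus at most $L^{3/4}$. As $|\alpha\wedge\alpha'|\le|\alpha||\alpha'|/\sqrt3$, the term with index $L$ changes by at most $2L^{-1/4}$. The sum over $L$ is less than $13\ell^{-1/4}$.

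**(b)** For $L\ge\Lambda$, we have $B_L\equiv0$ in both words. For $L<\Lambda$, the value $B_L(t)$ changes only for $t\in\{u,u-L,u-2L\}$, and by at most $CL$. There are at most $C\log(2\Lambda)$ such scales. The value $A_\ell(t)$ changes by at most $1$ for the $\ell-1$ windows containing both positions, and by at most $\ell$ for the two windows containing exactly one. The claim follows.

**(c)** Suppose that the letter is inserted after position $u$. Let $F$ be $A_\ell$ or $B_L$, and let $W$ be its window length, $\ell$ or $2L$. Write $F'$ for its value on $\zeta'$. Then $F'(t)=F(t)$ for $t\le u-W$, and $F'(t+1)=F(t)$ for $t\ge u$. So $\sum_t\vartheta(t)(F'(t)-F(t))$ equals
$$\sum_{u-W<t\le u}\vartheta(t)F'(t)-\sum_{u-W<t<u}\vartheta(t)F(t)+\sum_{t\ge u}\big(\vartheta(t+1)-\vartheta(t)\big)F(t).$$
After division by $W$, its $L^2$ norm is at most $2\|\vartheta\|\sup_t\max\{\|F(t)\|_2,\|F'(t)\|_2\}$.

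For $F=A_\ell$, this supremum is at most $\ell^2$. For $F=B_L$, we have $|B_L|\le L^2$, and $B_L(t)=0$ unless one of its two interval sums exceeds $L^{3/4}$ in modulus. Each interval sum of $\zeta'$ is within $2$ of a fixed interval sum of $\zeta$ of the same length. So, by tameness, the supremum is at most $CL^2e^{-c\sqrt L}$. These bounds have a bounded sum over $L$. ∎

### B.2 Proof of Lemma 3

Define weights on $a\in\mathbb Z$ by
$$w_h(a)=\mathbb 1\{1\le a\le H\},\qquad w_k(a)=w_{k+1}(a)+w_{k+1}(a-2^k)\quad(0\le k<h).$$
By induction, $w_k\le H2^{-k}$, and $w_k$ is supported on $1\le a\le2H-2^k$. Also, $w_0$ is the convolution of the indicators of $\{1,\dots,H\}$ and $\{0,\dots,H-1\}$. So $w_0(a)=\min\{a,2H-a\}\ge H/2$ for central $a$.

Put
$$\lambda_k=2-\frac1{k+1},\qquad\gamma_k=\frac1{8(k+1)^2},\qquad\ell_k=\big(208(k+1)^2\big)^4,$$
so that $13\ell_k^{-1/4}=\gamma_k/2$. Let $U_{a,b}$ count the correctly ordered pairs of documents with grades $a$ and $b$. Let $R_{k,a}$ be $R_{\ell_k}$ evaluated on the word of the grades $a,\ a+2^k,\ a+2^{k+1}$. Define
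$$T=3\sum_{a=1}^HU_{a,a+H}+\sum_{k=0}^{h-1}\lambda_k\sum_aw_{k+1}(a)R_{k,a}.\tag{1}$$
This function depends only on the sequence of grades. For $h=0$, monotonicity and (i) are immediate, so in the next step we assume $h\ge1$.

**Monotonicity and (i).** An improving swap changes $T$ only if its grades are $a$ and $a+2^k$ for some $0\le k\le h$. If $k<h$, these are neighboring grades in level-$k$ triples of total weight $w_{k+1}(a)+w_{k+1}(a-2^k)=w_k(a)$. If $k>0$, they are the extreme grades of a level-$(k-1)$ triple of weight $w_k(a)$. No other triple contains both. By Lemma 2(a), the increment of $T$ is at least
$$w_k(a)\cdot\begin{cases}\lambda_0(1-\gamma_0),&k=0,\\ \lambda_k(1-\gamma_k)-\lambda_{k-1}(1+\gamma_{k-1}),&0<k<h,\\ 3-\lambda_{h-1}(1+\gamma_{h-1}),&k=h.\end{cases}\tag{2}$$
The first factor equals $7/8$, which gives (i). The second is at least $\frac1{k(k+1)}-\frac1{2k^2}\ge0$. The third is positive.

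**(ii).** Fix a document. It enters one of the terms $U_{a,a+H}$ and at most three triples of each level. Consider one such triple. Its word without this document is a uniformly random ordering of letters whose sum has modulus at most $2$, so it is tame. It is also independent of the place where the document is inserted. By Lemma 2(c), resampling the score of the document changes $T$ in $L^2$ by at most
$$Cm+C\sum_kH2^{-k}\ell_k^2\le C(m+H)\le Cm .$$
There are at most $4Hm$ documents, so the Efron–Stein inequality gives (ii).

**(iii).** A moving document passes at most $4m$ documents of the other two grades of a triple. Each such swap changes $R_{k,a}$ by at most $2$. So $T$ changes by at most $Cm+Cm\sum_kH2^{-k}\le CHm$. ∎

### B.3 Proof of Lemma 4

**Construction.** A *cell* is a triple $(a,p,q)$ with $a$ central. It *holds* if the $q$-th highest document of grade $a+1$ is above the $p$-th highest document of grade $a$. Let $X(y)$ be the set of cells that hold. For central $a$, an improving swap of the grades $a$ and $a+1$ adds exactly one cell to $X$. Other improving swaps, and swaps within a grade, do not change $X$.

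For a small absolute constant $c_0$, put
$$\kappa=\frac{c_0}{\sqrt{Hm^3}},\qquad\beta=\frac{\kappa H}4,\qquad\widehat T=\kappa(T-\mathbb ET),\qquad M=\widehat T-\beta|X| .$$
By Lemma 3(i), the function $M$ is monotone.

Consider a Poisson process of *terms* $(Q,\tau)$, where $Q$ is a set of cells and $\tau\in\mathbb R$, with intensity $(e^\beta-1)^{|Q|}e^\tau d\tau$. For any set of cells $Y$ and any real $x$,
$$\text{the intensity of }\{Q\subseteq Y,\ \tau\le x\}\text{ equals }e^{\beta|Y|+x}.\tag{3}$$
Let $f(y)=1$ if some term satisfies $Q\subseteq X(y)$ and $\tau\le M(y)$, and let $f(y)=0$ otherwise. Every realization of $f$ is monotone.

**Restriction to a line.** Fix a vector $y$ without ties and a document $j$ of grade $a+1$, where $a$ is central. Let its score $t$ run over $\mathbb R$. Denote by $X^-$ and $X^+$ the intersection and the union of the sets $X$ along this line. Denote by $M^-$ and $M^+$ the minimum and the maximum of $M$.

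We have $|X^+\setminus X^-|\le4m$ and $\kappa Hm\le c_0$. So, by Lemma 3, we can fix $c_0$ such that $\operatorname{Var}\widehat T\le1$ and both numbers $\beta|X^\pm|+M^\pm$ are within $1$ of $\widehat T(y)$.

Assume that $|\widehat T(y)|\le2$. Only the terms with $Q\subseteq X^+$ and $\tau\le M^+$ affect $f$ on the line. We call them *candidates*. By (3), their total intensity is at most $e^3$.

When $t$ increases through the score $y_i$ of a document $i$ of grade $a$, one cell $e_i$ starts to hold. It holds exactly for $t>y_i$. The cells $e_i$ are distinct and do not belong to $X^-$. Say that a candidate has *type $i$* if $Q=Q'\cup\{e_i\}$ with $Q'\subseteq X^-$, and $\tau\le M^-$. By (3), type $i$ has intensity at least $(e^\beta-1)e^{-3}\ge\beta e^{-3}$.

Hence, with probability at least $\beta e^{-3}e^{-e^3}$, there is exactly one candidate and it has type $i$. In this case, $f=\mathbb 1\{t>y_i\}$ on the line, so $\hat g_j=\varphi(y_i)$. These events are disjoint for different $i$.

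**Averaging.** By Chebyshev's inequality, $\mathbb P(|\widehat T|\le2,\ |y_i|\le1)\ge0.68-0.25$. There are at least $m$ choices of $i$, so the mean of $\hat g_j^2$ over $y$ and $f$ is at least $c\beta m$. There are at least $Hm$ choices of $j$. Thus, some realization satisfies
$$V(f,0)\ge c\beta Hm^2\ge cH\sqrt{Hm}.\qquad∎$$

## C Proof of Theorem 2

### C.1 Upper Bound

Breaking ties between labels preserves monotonicity, so we assume that all labels are distinct.

First, consider a list of $N$ documents with $z=0$. Let $Y_p$ be the $p$-th largest of $N-1$ independent standard normal variables. The ranking of i.i.d. scores is independent of their order statistics, so
$$J(f,0)=N\sum_pI_p(f)\,\mathbb E\varphi(Y_p).$$
Let $\Phi$ be the normal distribution function. We have $\varphi\ge\sqrt{2/\pi}\,\Phi(1-\Phi)$, and $1-\Phi(Y_p)$ has the $\mathrm{Beta}(p,N-p)$ law. Hence $\mathbb E\varphi(Y_p)\ge c\,p(N-p)/N^2$.

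Take $\Psi$ from Lemma 1, and let $\psi$ be the conditional expectation of $\Psi/N$ given the ranking. Then $\mathbb E\psi=0$, $\|\psi\|_2\le21$, and every monotone $f$ satisfies
$$\sum_{p:\ p(N-p)\ge N^2/18}I_p(f)\le C\,\mathbb E[f\psi].\tag{4}$$

Now return to the list of $n$ documents. For $P=2^i\le n/2$, consider the segment of positions $p$ with $\lfloor P/2\rfloor<p\le\min\{3P,n\}$. Condition on the documents in all positions outside this segment. Then $f$ is a monotone function of the order inside the segment, and this order is uniform.

If $P\le p<2P$ and $p\le n/2$, then the segment has at least $P/2$ positions up to $p$ and at least $P$ positions after it. Its length is at most $3P$, so $p$ is covered by (4). Therefore,
$$\sum_{P\le p<2P,\ p\le n/2}I_p(f)\le C\,\mathbb E[f\psi_i],$$
where $\psi_i$ depends only on the relative order of the labels in the segment.

Segments whose indices $i$ differ by at least $3$ are disjoint, and the relative orders in disjoint segments are independent. So $\|\sum_i\psi_i\|_2\le C\sqrt{\log n}$, and hence $\sum_{p\le n/2}I_p(f)\le C\sqrt{\log n}$. Reversing both the list and the labels gives the same bound for $p>n/2$. ∎

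### C.2 Lower Bound

For bounded $n$, any non-constant monotone Boolean function suffices, so we assume that $n$ is large. Let $x_1,\dots,x_n$ be i.i.d. uniform on $(0,1]$, where $x_p$ is the label at position $p$. Given the set of labels, their order is uniform. So it is enough to find a monotone Boolean function of the sequence $x$ with expected influence at least $c\sqrt{\log n}$.

Let $\mathcal H$ be the set of powers of two $H=2^h$ with $H\ge H_0$ and $20H^2\le n$. Here $H_0$ is a large absolute constant, and $|\mathcal H|\ge c\log n$. At scale $H$, position $p$ has grade $\lceil2Hx_p\rceil$. For each scale, we place a copy of (1) in the top $O(H^2)$ positions.

**Good sequences.** At scale $H$, let $N_a(p)$ count the grade $a$ among the first $p$ positions, and let $D=H^{3/5}$. Let $\Gamma$ be the set of sequences such that, at all scales,
$$N_a(p)\ge\min\{N_b(p),10H\}-D\qquad\text{for all }a\ne b\text{ and }p\le n.$$
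For fixed $a$ and $b$, this condition depends only on the subsequence of these two grades, and it is preserved when an $a$ moves ahead of a $b$. So it is preserved either by all improving swaps or by all their inverses. Consequently, *a path of improving swaps with both ends in $\Gamma$ stays in $\Gamma$*.

For $p\le16H^2$, the smallest count is at most $8H$. So on $\Gamma$ all counts are within $D$ of each other, and
$$|N_a(p)-p/(2H)|\le D\qquad(p\le16H^2).\tag{5}$$

Let $\Gamma^\circ$ be the event that $|N_a(p)-p/(2H)|\le D/2-1$ for all scales, all $a$, and all $p\le20H^2$. A sequence in $\Gamma^\circ$ lies in $\Gamma$, and so does every sequence obtained from it by one swap. By Bernstein's inequality, $\Gamma^\circ$ fails with probability at most $\sum_{H\in\mathcal H}CH^3e^{-cH^{1/5}}\le1/4$.

**Statistic at one scale.** Let $\theta(s)=\min\{1,(2-s)_+\}^{12}$ and $\vartheta(t)=\theta(t/(3H))$, so that $\|\vartheta\|=2$. Considering separately the cases $2-s\ge\sqrt\eta$ and $2-s<\sqrt\eta$, we get
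$$|\theta(s')-\theta(s)|\le C\big(\sqrt\eta\,\theta(s)+\eta^6\big)\qquad\text{whenever }|s'-s|\le\eta\le1.\tag{6}$$

All words at scale $H$ are read from the first $16H^2$ positions. Let $R'_{k,a}$ be $R^\vartheta_{\ell_k}$ on the word of the grades $a,\ a+2^k,\ a+2^{k+1}$. For grades $a<b$, let $U'_{a,b}$ be the sum of $(6H-t)_+$ over the places $t$ occupied by $b$ in the subsequence of these two grades. Define
$$T_H=3\sum_{a=1}^HU'_{a,a+H}+\sum_{k=0}^{h-1}\lambda_k\sum_aw_{k+1}(a)R'_{k,a}+\sum_{k=0}^h2^{-k}\sum_{a=1}^{2H-2^k}U'_{a,a+2^k}.$$

**Increments.** Consider an improving swap of positions $p$ and $p+1$ with both sequences in $\Gamma$. By (5), all interval sums of the three-letter words have modulus at most $6D$. Put $\Lambda=(6D)^{4/3}$, which is of order $H^{4/5}$. For large $H_0$, we have $\ell_k\le\Lambda\le H/2$ for all $k<h$.

On $\Gamma$, the terms $B_L$ with $L\ge\Lambda$ vanish. Also, $\vartheta(t)=0$ for $t\ge6H$. So every $R'$ and every $U'$ is determined by the first $7H$ letters of its word. By (5), a swap with $p\ge16H^2$ then changes nothing. A swap with $5H^2\le p<16H^2$ changes no $R'$ and decreases no $U'$.

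Now let $p<5H^2$, and let the swapped grades be $a$ and $a+2^k$, since otherwise $T_H$ does not change. By (5), $U'_{a,a+2^k}$ increases by $1$. Put $s=p/(2H^2)$. By (5) and Lemma 2(b), in each affected triple $\rho_t$ changes only when $|t/(3H)-s|\le\eta$, where $\eta=CH^{-1/5}$. By Lemma 2(a), Lemma 2(b), and (6), the increment of $R'$ for an affected triple of level $k'$ differs from $\theta(s)$ times the increment of $A$ by at most
$$\frac{\gamma_{k'}}2\theta(s)+C\log H\,\big(H^{-1/10}\theta(s)+H^{-6/5}\big)\le\gamma_{k'}\theta(s)+\frac1{4H}.$$
Here we used that $\gamma_{k'}\ge c/\log^2H$ and that $H_0$ is large.

The affected triples have total coefficient at most $4w_k(a)\le4H2^{-k}$. So the additive errors $1/(4H)$ sum to at most $2^{-k}$, which is compensated by the last sum in $T_H$. Hence the increment of $T_H$ is at least $\theta(s)$ times the expression (2).

Thus, $T_H$ does not decrease along improving swaps within $\Gamma$. It increases by at least $H/4$ if $p\le2H^2$ and the grades are $a$ and $a+1$ with $a$ central.

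**Variance.** Let $T^*=\sum_{H\in\mathcal H}H^{-2}T_H$. Resampling $x_p$ affects $T_H$ only if $p\le16H^2$. In this case, we view the resampling as a deletion followed by an insertion, and we condition on the deleted or inserted label.

Each affected $U'$ changes by at most $12H$, and their coefficients sum to at most $7$. For an affected triple, we also condition on the set of other positions that carry its grades. Its word without position $p$ then consists of i.i.d. uniform letters, and the place of insertion is fixed. By Lemma 2(c), $T_H$ changes in $L^2$ by at most $CH+C\sum_kH2^{-k}\ell_k^2\le CH$.

So $T^*$ changes in $L^2$ by at most $\sum_{H\in\mathcal H:\,16H^2\ge p}C/H\le C/\sqrt p$. By the Efron–Stein inequality, $\operatorname{Var}T^*\le C\log n$.

**Thresholding.** Call $p\le2H^2$ *active at scale $H$* if positions $p$ and $p+1$ carry the grades $a$ and $a+1$, in either order, for a central $a$. This has probability between $1/(2H)$ and $1/H$. Put
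$$Z_p=\sum_{H\in\mathcal H}\frac{\mathbb 1\{p\text{ is active at scale }H\}}{4H}\le1,\qquad Z=\sum_pZ_p .$$
On $\Gamma^\circ$, the increments of all $T_H$ under a given swap have the same sign. So $|T^*(x^{(p)})-T^*(x)|\ge Z_p$.

Activity at non-adjacent positions is independent. So each scale contributes to $Z$ a term with mean at least $1/4$ and variance at most $1/H$. Hence $\mathbb EZ\ge|\mathcal H|/4$ and $\sqrt{\operatorname{Var}Z}\le\sum_{H\in\mathcal H}H^{-1/2}\le C$.

Choose $\tau_0=C\sqrt{\log n}$ so that the event $G=\Gamma^\circ\cap\{|T^*-\mathbb ET^*|\le\tau_0\}$ has probability at least $1/2$. Then
$$\mathbb E[Z\mathbb 1_G]\ge\tfrac12\mathbb EZ-\sqrt{\operatorname{Var}Z}\ge c\log n .$$

Let $f_\tau(x)=1$ if $x$ can be reached by zero or more improving swaps from some $x'\in\Gamma$ with $T^*(x')-\mathbb ET^*>\tau$, and let $f_\tau(x)=0$ otherwise. This function is monotone. Since improving paths between points of $\Gamma$ stay in $\Gamma$, it equals $\mathbb 1\{T^*-\mathbb ET^*>\tau\}$ on $\Gamma$. For $\tau$ uniform on $[-\tau_0-1,\tau_0+1]$, we get
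$$\mathbb E\sum_p|f_\tau(x)-f_\tau(x^{(p)})|\ge\frac{\mathbb E[Z\mathbb 1_G]}{2\tau_0+2}\ge c\sqrt{\log n}.$$
Fixing a suitable $\tau$ and a suitable set of labels completes the proof. ∎
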